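# Equilibrium Selection in Catcher-Evader Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Catcher-evader games model Bayesian security games and related allocation problems. Their Nash equilibria were claimed to be interchangeable, but this claim is false in general. We determine how much of it can be kept. In Bayesian security games with $n\ge3$ attacker types, $m\ge3$ targets and a bounded number of attacks per type, the worst-case number of pairwise non-interchangeable equilibria is $\binom{n+m}{n}^{\Theta(1)}$. The upper bound extends the simply exponential bound on the number of stable matchings. We also show that finding a welfare-maximizing equilibrium is strongly NP-hard, even with equally likely types and targets that are identical to the defender. Selecting among approximate equilibria with inverse-polynomial error remains NP-hard in games whose exact equilibria are interchangeable. Finally, with one attack per type and attacker payoffs in $[0,1]$, not knowing the defender's equilibrium need cost the attacker at most $1/4$, and this constant is best possible.

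## 1 Introduction

Security games are used to randomize the placement of scarce defensive resources [Kiekintveld et al., 2009]. The defender rarely knows what the attacker values, so it is natural to give the attacker several possible types [Paruchuri et al., 2008]. Li, Conitzer and Korzhyk [2016] introduced *catcher-evader* (CE) games as a common framework for these Bayesian games and for test games.

When the attacker cannot observe the defender's strategy, the usual solution concept is Nash equilibrium (NE). A game may have many equilibria, so the players must somehow select the same one. This difficulty disappears if the equilibria are *interchangeable*, meaning that any combination of equilibrium strategies is again an equilibrium. Security games with one attacker type have this property [Korzhyk et al., 2011a; 2011b]. With one type and one attack, even the best equilibrium is no harder to compute than a defender best response [Xu, 2016]. In general two-player games, by contrast, choosing a good equilibrium is NP-hard [Gilboa and Zemel, 1989; Conitzer and Sandholm, 2008].

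Theorem 3 of Li et al. asserts interchangeability for every CE game. A recent note by Conitzer [2026] makes the claim only for generic Bayesian security games, citing a manuscript on exact balance and generic uniqueness [ChatGPT-6 Astra, 2026]. We have not seen that manuscript, and we claim no priority for generic uniqueness or for the mere existence of a counterexample. Our subject is how badly interchangeability can fail, and which weaker guarantees hold in every game.

Our results are as follows. (1) With $n\ge3$ types, $m\ge3$ targets and a bounded number of attacks per type, there can be $\binom{n+m}{n}^{\Omega(1)}$ equilibria of which no two are interchangeable. This is tight up to the constant in the exponent (Theorems 5 and 6). (2) Maximizing welfare over the equilibria is strongly NP-hard, and their convex hull need not have a small linear description (Theorem 3). (3) Perturbing the prior restores interchangeability in these hard games, but selecting among their approximate equilibria, at inverse-polynomial error, stays NP-hard (Theorem 4). (4) The catcher's half of interchangeability always holds (Theorem 1). With single attacks and attacker payoffs in $[0,1]$, the attacker has a strategy that is within $1/4$ of optimal against every equilibrium, and no smaller constant works (Theorem 2).

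The upper bound in (1) takes the most work. For $n=m$, counting the cells of a hyperplane arrangement gives only $n^{O(n)}$, whereas the answer is $2^{\Theta(n)}$. We show that this bound contains the theorem of Karlin, Oveis Gharan and Weber [2018] that a marriage instance has $2^{O(n)}$ stable matchings.

## 2 Notation

We follow Li et al., but write $y$ for the catcher's strategy. There are a catcher, a set $N^+$ of $n$ evaders, and a set $\Psi$ of $m$ sites. The catcher chooses a *coverage* $y_\psi\in[0,\ell_{0,\psi}]$ with total $r_0$. Evader $i$ chooses amounts $x_{i,\psi}\in[0,\ell_{i,\psi}]$ with total $r_i$. All limits $\ell$ are positive. The *load* of a site is $x_{\Sigma,\psi}=\sum_i x_{i,\psi}$.

The catcher's utility is $\sum_\psi(\mu_{0,\psi}y_\psi+a_{0,\psi}x_{\Sigma,\psi})$, where $\mu_{0,\psi}=b_{0,\psi}+d_{0,\psi}x_{\Sigma,\psi}$ and $d_{0,\psi}>0$. Apart from terms he cannot affect, evader $i$ has utility $-\sum_\psi x_{i,\psi}f_{i,\psi}(y_\psi)$. Here $f_{i,\psi}(t)=-b_{i,\psi}-d_{i,\psi}t$ is his *cost*, which is affine and strictly increasing because $d_{i,\psi}<0$.

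In a *Bayesian security game*, the sites are targets, $\ell_{0,\psi}=1$ and $b_{0,\psi}=0$. A type that has probability $\pi_i$ and attacks $k_i$ distinct targets is an evader with $r_i=k_i\pi_i$ and $\ell_{i,\psi}=\pi_i$. The attacker's utility is the sum of the evaders' utilities, and *welfare* adds the defender's utility to this. We call the game *uniform* if the types are equally likely, each attacks one target, and the defender gets $1$ if the attacked target is covered and $0$ otherwise. In a uniform game, every coverage is a best response to equal loads.

A CE game has *width* at most $k$ if, for each evader $i$, any $k$ of his limits sum to at least $r_i$. A Bayesian security game with at most $k$ attacks per type has width at most $k$.

A coverage is a best response exactly when there is a threshold $\theta_0$ such that sites with $\mu_{0,\psi}>\theta_0$ are covered to their limits and sites with $\mu_{0,\psi}<\theta_0$ are uncovered.

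For the evaders, we put thresholds and coverage into one vector. Call evaders and sites *vertices*. A *potential* $p$ assigns a real number to each vertex. A pair $(i,\psi)$ is *superior*, *active* or *inferior* at $p$ according as $f_{i,\psi}(p_\psi)$ is less than, equal to or greater than $p_i$. We say that $p$ *supports* $x$ if $x_{i,\psi}=\ell_{i,\psi}$ on superior pairs and $x_{i,\psi}=0$ on inferior pairs. Then $x$ is a best response to $y$ exactly when it is supported by a potential with $p_\psi=y_\psi$ for all $\psi$. We fix one such potential for each NE.

Two equilibria $(y,x)$ and $(y',x')$ are *compatible* if $(y,x')$ and $(y',x)$ are also equilibria. In an *$\varepsilon$-NE* of a Bayesian security game, neither player can gain more than $\varepsilon$ in expected utility by deviating. Throughout,
$$\nu=\min(n,m),\qquad \lambda=\max(n,m)/\nu .$$

## 3 Interchangeability of NE

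Table 1 gives a uniform game with one defender resource. Under coverage $(\frac16,\frac16,\frac23)$, types 1, 2 and 3 strictly prefer $A$, $B$ and $C$, respectively. Under coverage $(\frac13,\frac13,\frac13)$, they strictly prefer $B$, $A$ and $C$. The loads are equal in both cases, so these are two incompatible equilibria. Both survive any small change to the attacker's payoffs.

| | $A$ | $B$ | $C$ |
|---|---|---|---|
| Type 1 | $3,\,-5$ | $2,\,-2$ | $-6,\,-7$ |
| Type 2 | $2,\,-2$ | $3,\,-5$ | $-6,\,-7$ |
| Type 3 | $-6,\,-7$ | $-6,\,-7$ | $1,\,0$ |

*Table 1: Attacker payoffs when the target is uncovered and covered.*

Li et al. derive interchangeability from their Lemma 1. That lemma is correct, but it controls only the loads, and in the example two types trade places without changing any load.

### 3.1 The Catcher

We begin with a cut argument, in the style of the decomposition lemma for two-sided markets [Demange and Gale, 1985].

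**Lemma 1.** *Let $p$ support $x$, let $p'$ support $x'$, and let $U=\{v:p'_v>p_v\}$. The total load on the sites of $U$ is no larger under $x'$ than under $x$. If the totals are equal, then $x$ and $x'$ agree on every pair with exactly one end in $U$.*

*Proof.* Let $i\in U$ and $\psi\notin U$. Then $p_i-f_{i,\psi}(p_\psi)$ strictly increases from $p$ to $p'$. So the pair is inferior at $p$ or superior at $p'$, and $x'_{i,\psi}\ge x_{i,\psi}$. Likewise, $x'_{i,\psi}\le x_{i,\psi}$ if $i\notin U$ and $\psi\in U$. Each evader's total is fixed, so the load on the sites of $U$ changes by
$$\sum_{i\notin U,\ \psi\in U}(x'_{i,\psi}-x_{i,\psi})+\sum_{i\in U,\ \psi\notin U}(x_{i,\psi}-x'_{i,\psi}).$$
Every term is nonpositive, which gives both claims. ∎

Part (a) of the next theorem is Lemma 1 of Li et al.

**Theorem 1.** *Let $(y,x)$ and $(y',x')$ be equilibria of a CE game.*

*(a) If $y_\psi\ne y'_\psi$, then $x_{\Sigma,\psi}=x'_{\Sigma,\psi}$.*

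*(b) The coverage $y$ is a best response to $x'$.*

*(c) Some equilibrium $(y,x'')$ gives the catcher the same utility as $(y',x')$.*

*Proof.* We may assume $y\ne y'$, so that $S^+=\{\psi:y'_\psi>y_\psi\}$ and $S^-=\{\psi:y'_\psi<y_\psi\}$ are both nonempty. By symmetry, suppose $\theta'_0\ge\theta_0$. On $S^+$ we have
$$\mu'_{0,\psi}\ge\theta'_0\ge\theta_0\ge\mu_{0,\psi},$$
so no load in $S^+$ decreases. By Lemma 1, all these inequalities are equalities. In particular $\theta_0=\theta'_0$, and the same argument applies to $S^-$. Therefore
$$\mu_{0,\psi}=\mu'_{0,\psi}=\theta_0\qquad(\psi\in S^+\cup S^-).\tag{1}$$
This proves (a). It also proves (b), since passing from $y'$ to $y$ moves coverage only among sites of equal value.

For (c), let $U^0$ be the set of vertices where the two potentials agree. By (a) and Lemma 1, applied in both directions, $x$ and $x'$ agree on pairs with exactly one end in $U^0$. Let $x''$ equal $x'$ on pairs inside $U^0$ and equal $x$ elsewhere. Then $x''$ is feasible, has the loads of $x'$, and is supported by the potential of $(y,x)$. By (b), both $y$ and $y'$ are best responses to these loads. ∎

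Hence, given any one equilibrium coverage, a linear program over $x$ finds the catcher's best equilibrium.

### 3.2 The Evaders

The attacker may have no strategy that is optimal against all equilibria. His *regret* for $x$ against $y$ is his best-response utility against $y$ minus his utility from $x$. The proof of the next bound averages over pairs, as in Plotkin's bound for codes.

**Theorem 2.** *In a Bayesian security game with one attack per type and attacker payoffs in $[0,1]$, some attacker strategy has regret at most $1/4$ against every equilibrium coverage. No smaller constant works, even for uniform games with four types and four targets.*

*Proof.* Let $W$ be the set of sites whose coverage is not the same in all equilibria. Each $\psi\in W$ has the same load $L_\psi$ in all equilibria. Indeed, Theorem 1(a) handles two equilibria that cover $\psi$ differently, and two that cover it equally both differ from a third.

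For equilibria $(y,x)$ and $(y',x')$, the regrets of $x'$ against $y$ and of $x$ against $y'$ sum to
$$\sum_{i,\psi}|d_{i,\psi}|\,(x_{i,\psi}-x'_{i,\psi})(y'_\psi-y_\psi)\ \le\ \sum_{\psi\in W}L_\psi\,|y'_\psi-y_\psi|,$$
because $|d_{i,\psi}|\le1$. Draw the two equilibria independently from any one distribution. Then
$$\mathbb E|y'_\psi-y_\psi|=\int_0^1 2\Pr[y_\psi\le t]\Pr[y_\psi>t]\,dt\le\tfrac12 .$$
The loads sum to $1$ and the two regrets have equal expectations, so each expectation is at most $1/4$. The equilibrium set is compact and regret is continuous. The minimax theorem therefore gives a distribution over $x'$ with expected regret at most $1/4$ against every equilibrium coverage. Its mean is the required strategy.

For tightness, take $0<\eta<1/4$ and split four targets into two pairs. Each type owns one target. When the attacked target has coverage $t$, he gets $1-t$ at his own target, $\frac12-\eta t$ at its partner, and $\eta(1-t)$ elsewhere. The defender has two resources.

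Covering either pair gives an equilibrium in which the owners of that pair trade places and the other two types attack their own targets. The attacker's utility is $\frac34-\frac\eta2$ in both equilibria. Against the average of the two coverages, no attack yields more than $\frac12$. So every strategy has regret at least $\frac14-\frac\eta2$ against one of them. ∎

## 4 Complexity of Equilibrium Selection

If equilibria were interchangeable, they would form a product of two polytopes, and linear programming would turn any equilibrium into one of maximum welfare. We show that maximizing welfare is in fact hard. The reduction resembles the one from Clique to the partially ordered knapsack problem [Johnson and Niemi, 1983], with equilibrium conditions enforcing the precedence constraints.

Let $G=(V,E)$ be a graph with $E\neq\emptyset$, and let $2\le\kappa<|V|$. Let $\mathrm{opt}$ be the largest number of edges induced by $\kappa$ vertices, and put $D=4|E|$. We build a uniform game $\Gamma$ with $D$ targets for each vertex, called its *copies*, and two targets $e_0,e_1$ for each edge $e$. Thus $m=D(|V|+\frac12)$. The defender has $r_0=D(|V|-\kappa)$ resources, so every coverage satisfies
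$$\sum_\psi(1-y_\psi)=D(\kappa+\tfrac12).\tag{2}$$
There is one type for each target, its *owner*. Attacking a target with coverage $t$ yields:

(a) $1-t$, if the type owns the target;

(b) $1-t$, if the type owns a copy of $v$ and the target belongs to an edge incident with $v$;

(c) $m-m^2t$, if the type owns $e_\beta$ and the target is $e_{1-\beta}$ (we say that he *swaps*);

(d) $-1-t$, in all other cases.

**Lemma 2.** *If $F\subseteq E$ touches at most $\kappa$ vertices, then $\Gamma$ has an NE in which the owners of the targets of $F$ swap and all other types attack their own targets. The attacker's utility in it is at least $2|F|$.*

*Proof.* Choose a set $X$ of $\kappa$ vertices containing all endpoints of $F$. Leave the copies of $X$ and the targets of $F$ uncovered, and fully cover the other edge targets. The remaining coverage lies between $0$ and $D(|V|-\kappa)$, so it can be placed on the copies of $V\setminus X$. By (a)–(d), every type is best-responding, and the loads are equal. Each of the $2|F|$ swapping types has probability $1/m$ and gets $m$. The other types get at least $0$. ∎

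Call an edge *open* if one of its targets has coverage below $1/m$.

**Lemma 3.** *In any $\varepsilon$-NE of $\Gamma$ with $\varepsilon\le1/(5m^3)$, the open edges touch at most $\kappa$ vertices, and the attacker's utility is at most $2\,\mathrm{opt}+1$.*

*Proof.* Let $\psi$ be a copy of an endpoint of an open edge, and suppose $y_\psi\ge2/m$. Attacking $\psi$ costs its owner at least $1/m$ relative to a best response, and costs any other type at least $1$. So the load of $\psi$ is at most $m\varepsilon\le1/(5m^2)$.

The owner of $\psi$ loses at least $1/4$ by attacking a target with coverage above $1/2$. Conditional on his type, he does this with probability at most $4m\varepsilon\le1/2$. Hence some target $\psi'$ with coverage at most $1/2$ has load at least $1/(2m^2)$. Moving coverage $2/m$ from $\psi$ to $\psi'$ gains the defender at least $3/(5m^3)>\varepsilon$, a contradiction.

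So every such copy has coverage below $2/m$. If the open edges touched more than $\kappa$ vertices, the left side of (2) would exceed $D(\kappa+1)(1-2/m)$. This is at least $D(\kappa+\frac12)$ because $m\ge4(\kappa+1)$, contradicting (2).

It follows that at most $\mathrm{opt}$ edges are open. The owners of their targets get at most $m$, and all other types get at most $1$. ∎

**Theorem 3.** *The following hold for uniform Bayesian security games.*

*(a) Maximizing welfare, or the attacker's utility, over all NE is strongly NP-hard. Under the Exponential Time Hypothesis, neither objective has a polynomial-time constant-factor approximation.*

*(b) Counting the pure attacker strategies that are equilibrium strategies is #P-hard.*

*(c) For infinitely many $m$, there is a game with $m$ types and $m$ targets such that every polytope projecting onto the convex hull of its NE has $2^{\Omega(m^{1/3})}$ facets.*

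*Proof.* Cover every target of $\Gamma$ with probability $r_0/m\in(0,1)$. Let the owners of copies stay at their own targets, and let the owners of edge targets all stay or all swap, whichever is better. This is an NE. Its coverage is a best response only to equal loads, so by Theorem 1(b) every NE has equal loads. The defender's equilibrium utility is therefore always $r_0/m<1$.

By Lemmas 2 and 3, both optima in (a) lie in $[2\,\mathrm{opt},\,2\,\mathrm{opt}+2)$. All numbers in $\Gamma$ are polynomially bounded, and computing $\mathrm{opt}$ solves Clique. Under the Exponential Time Hypothesis, $\mathrm{opt}$ has no polynomial-time constant-factor approximation [Manurangsi, 2017]. This proves (a).

In an NE, no type uses option (d). Equal loads then force the owners of copies to stay, and force the owners of $e_0$ and $e_1$ to swap with a common probability $\xi_e$. If $\xi_e>0$, then $m-m^2y_{e_{1-\beta}}\ge1-y_{e_\beta}$ for both values of $\beta$. Both coverages are then at most $1/m$, so the right sides are positive and $e$ is open.

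By Lemmas 2 and 3, the pure equilibrium strategies thus correspond exactly to the edge sets touching at most $\kappa$ vertices. For $\kappa=|V|-1$, these are the sets that are not edge covers. Counting edge covers is #P-hard [Bubley and Dyer, 1997], which proves (b).

For (c), let $G$ be the complete $\kappa$-partite graph with parts of size two, so that $m=\Theta(\kappa^3)$. Project the convex hull of the NE onto $\xi$. The face $\sum_e\xi_e=\binom\kappa2$ is the convex hull of the edge sets of the $\kappa$-cliques. Identify these cliques with vectors $\alpha\in\{0,1\}^\kappa$. Each product $\alpha_i\alpha_j$ with $i\ne j$ is a coordinate of $\xi$, and each $\alpha_i$ is a sum of two coordinates. So the face projects onto the correlation polytope $\mathrm{conv}\{\alpha\alpha^{\mathsf T}\}$, every extension of which has $2^{\Omega(\kappa)}$ facets [Fiorini et al., 2015]. ∎

These games depend on exactly equal probabilities. Perturbing the prior removes the multiplicity of equilibrium coverages, but the old equilibria remain as approximate ones.

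**Theorem 4.** *Maximizing the attacker's utility over the $1/(10m^3)$-NE of a Bayesian security game is NP-hard. This holds even with one attack per type, integer payoffs of magnitude at most $m^2$, and the promise that the exact equilibria are interchangeable.*

*Proof.* Change the prior of $\Gamma$ so that $\pi_i$ is proportional to $1+\gamma(2m)^{-i}$ for $i=1,\dots,m$, where $\gamma=1/(40m^5)$. The prior moves by at most $2\gamma$ in $\ell_1$ distance. So, for any coverage and any behavior of the types, both expected utilities change by at most $\delta=1/(20m^3)$.

Every NE of $\Gamma$ is then a $2\delta$-NE of the new game, and every $2\delta$-NE of the new game is a $4\delta$-NE of $\Gamma$. By Lemmas 2 and 3, the optimum lies in $[2\,\mathrm{opt}-\delta,\ 2\,\mathrm{opt}+1+\delta]$, and so determines $\mathrm{opt}$.

It remains to show that the new game has a unique equilibrium coverage, which implies interchangeability. Suppose $(y,x)$ and $(y',x')$ are equilibria with $y\ne y'$. By (1), every site of $S^+\cup S^-$ has load $\theta_0$ in both. If $\theta_0=0$, then every attacked target is fully covered and no type gets positive utility. But some target is not fully covered, and its owner could get positive utility there. So $\theta_0>0$.

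Let $T^+$ and $T^-$ be the sets of types whose minimum cost rises and falls, respectively, from $y$ to $y'$. Under $x$, the types in $T^+$ attack only $S^+$. Under $x'$, only types in $T^+$ attack $S^+$. Hence $\pi(T^+)=\theta_0|S^+|$, and likewise $\pi(T^-)=\theta_0|S^-|$.

This gives a relation $\sum_i c_i\pi_i=0$ with integers $|c_i|\le m$ that are not all zero. Equivalently, $\sum_i c_i+\gamma\sum_i c_i(2m)^{-i}=0$. The first sum is an integer. The second has absolute value below $1$, and it is nonzero because its first nonzero term dominates the rest. This is a contradiction. ∎

## 5 Counting Nash Equilibria

We now ask how many pairwise incompatible equilibria a game can have. We first show that this question contains a classical one.

### 5.1 Reducing from Stable Marriage

Coverage acts on the evaders as prices act on buyers. A related link between hide-and-seek games and matching with linear transfers is due to Galichon and Jacquet [2024].

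Consider $n$ buyers and $n$ goods, where each buyer's utility for each good is a strictly decreasing affine function of its price. Call a perfect matching *strictly competitive* if, at some nonnegative prices, every buyer strictly prefers his own good to all others.

**Lemma 4.** *The strictly competitive matchings of such a market give pairwise incompatible NE of a uniform game with $n+1$ types and $n+1$ targets. For every $n\times n$ marriage instance, there is such a market in which all its stable matchings are strictly competitive.*

*Proof.* Choose prices $z$ for each strictly competitive matching, and let $R$ exceed all their totals. Give the defender one resource, and read coverage $y_\psi$ as price $Ry_\psi$. Add a target that the buyers never want, and a type that always prefers it. This target takes the leftover coverage. Each matching is the unique best response to its own coverage and produces equal loads. This proves the first claim.

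For the second, let $\alpha_{i,\psi}=3^j$ if $i$ prefers $\psi$ to exactly $j$ other partners. Define $\beta_{i,\psi}$ in the same way from the preferences of $\psi$. Give $i$ utility $\alpha_{i,\psi}(2-z_\psi/\beta_{i,\psi})$ for $\psi$.

Given a stable matching, set $z_\psi=\beta_{i,\psi}$ for each matched pair $(i,\psi)$, so that $i$ gets $\alpha_{i,\psi}$. For any other good $\psi'$, stability gives $\alpha_{i,\psi'}\le\alpha_{i,\psi}/3$ or $z_{\psi'}\ge3\beta_{i,\psi'}$. In either case, $\psi'$ is strictly worse for $i$. ∎

The maximum number of stable matchings was first shown to be $2^{O(n)}$ by Karlin et al. [2018]. Palmer and Pálvölgyi [2021] reduced the base to $3.55$, and Kawarabayashi, Wada and Yoneda [2026] reduced it below $3$. We do not improve these constants.

That bound does not transfer directly to our setting, where a type can leave a target and return to it as coverage rises. Indeed, it is false for general decreasing utilities. Give all goods a common price $t$, and perturb the utility $-t$ slightly near $n!$ different values of $t$. In this way all $n!$ matchings can be made strictly competitive. An upper bound must therefore use the fact that costs are affine.

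### 5.2 Lower Bound

**Theorem 5.** *For all $n,m\ge3$, some uniform game with one defender resource, at most $n$ types and at most $m$ targets has at least $(2\lambda)^{\nu/8}$ pairwise incompatible NE.*

*Proof.* Put $h=\lfloor(\nu-1)/2\rfloor$, $t=\lfloor\lambda\rfloor$ and $R=m(t+1)$. We express costs in terms of $z=Ry$. The game has $h$ blocks, and each block is assigned a *level* $a\in\{\frac12,\frac32,\dots,t+\frac12\}$. Every pair not mentioned below has cost $z+3R$ and is not used.

*Case $n\ge m$.* A block has targets $0,1$ and types $(j,\beta)$ for $1\le j\le t$ and $\beta\in\{0,1\}$. Type $(j,\beta)$ has cost $2z$ at target $\beta$ and cost $z+j$ at target $1-\beta$. At level $a$, set $z=a$ on both targets. The type strictly prefers $\beta$ if $a<j$, and strictly prefers $1-\beta$ otherwise. Each target thus receives $t$ types. One extra target takes the leftover coverage and receives $t$ extra types, which have cost $z$ there.

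*Case $m>n$.* A block has types $0,1$ and targets $(j,\beta)$. Type $\beta$ has cost $z$ at $(j,\beta)$ and cost $2z-j$ at $(j,1-\beta)$. At level $a$, set $z=\max\{a,(a+j)/2\}$ on both targets with index $j$. The minimum cost of type $\beta$ is $a$. He attains it exactly at $(j,\beta)$ for $j<a$ and at $(j,1-\beta)$ for $j>a$, and we let him mix uniformly over these $t$ targets. One extra type mixes uniformly over $t$ extra targets, where he has cost $z$. These targets share the leftover coverage equally.

In both cases the loads are equal, so every assignment of levels gives an NE. If two assignments differ in some block, an index $j$ lies between the two levels. Some attack made in one equilibrium is then strictly suboptimal in the other. We obtain $(t+1)^h$ pairwise incompatible NE, where $(t+1)^2\ge2\lambda$ and $h\ge\nu/4$. ∎

### 5.3 Upper Bound

Fix a CE game of width at most $k$. We first show that incompatible equilibria are separated by certain cycles, which play the role of rotations in stable marriage [Irving and Leather, 1986]. We then bound the number of rotations on any one vertex set. Finally, we describe the position of an equilibrium relative to all rotations using few bits.

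The condition that $p$ supports $x$ is a system of inequalities $p_u\le\phi_{uv}(p_v)$, one for each arc $u\to v$ of the *residual graph* of $x$. This graph has an arc $i\to\psi$ with map $f_{i,\psi}$ when $x_{i,\psi}<\ell_{i,\psi}$, and an arc $\psi\to i$ with map $f_{i,\psi}^{-1}$ when $x_{i,\psi}>0$. An arc's inequality is tight exactly when its pair is active. The *gain* of a directed cycle is the product of the slopes of its maps.

Let $W$ again be the set of sites whose equilibrium coverage varies. As in the proof of Theorem 2, their loads are the same in all NE. A *state* is a pair $(w,x)$ in which $x$ is the evader profile of some NE, $w$ supports $x$, and $w$ equals the equilibrium coverage on all sites outside $W$. The potential and evader profile of any NE form a state.

Suppose that, in a state $(w,x)$, the residual graph has a simple directed cycle of active arcs with gain different from $1$. Let $Z$ be its vertex set. We call $(Z,w|_Z)$ a *rotation*. It has $s$ evaders and $s$ sites for some $s\ge2$, since cycles of length two have gain $1$.

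**Lemma 5.** *For every rotation $(Z,w|_Z)$ and every state $(p,x')$, the sign of $p_v-w_v$ is the same for all $v\in Z$. If the potentials of two NE have the same sign on every rotation, then these NE are compatible.*

*Proof.* Let $(w,x)$ and $(p,x')$ be states, and let $u\to v$ be a residual arc of $x$ that is active at $w$. We claim that
$$\operatorname{sign}(p_u-w_u)\le\operatorname{sign}(p_v-w_v).\tag{3}$$
The sites where $p$ and $w$ differ lie in $W$, so they have equal loads under $x$ and $x'$. If the two signs in (3) differ, Lemma 1 shows that $x$ and $x'$ agree on the pair $\{u,v\}$. Then $p_u\le\phi_{uv}(p_v)$ while $w_u=\phi_{uv}(w_v)$, and (3) follows because $\phi_{uv}$ is strictly increasing. Applying (3) around a cycle proves the first statement.

Now let $(p,x)$ and $(p',x')$ be the states of two NE, and suppose that $p'$ does not support $x$. Consider the potentials that support $x$ and lie between $p_v$ and $p'_v$ in every coordinate $v$. Choose one of them, $w$, that minimizes $\|w-p'\|_1$. Then $(w,x)$ is a state and $w\ne p'$.

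Suppose that $U=\{v:w_v<p'_v\}$ is nonempty. By (3), no active residual arc leaves $U$. If all active directed cycles in $U$ had gain $1$, shortest paths for the logarithms of the slopes would give rates $\gamma_v>0$ with
$$\gamma_u\le\operatorname{slope}(\phi_{uv})\,\gamma_v$$
on all active arcs in $U$. (Li et al. choose rates this way in their Algorithm 3.) Raising $w$ slightly on $U$ at these rates would preserve every inequality and bring $w$ closer to $p'$, a contradiction. So $U$ contains the vertex set of a rotation, and $p\le w<p'$ on this set.

If $U$ is empty, use $\{v:w_v>p'_v\}$ instead. By (3), no active arc enters this set. Lowering $w$ on it, with the inequalities on the rates reversed, shows in the same way that there is a rotation with $p'<w\le p$.

Thus equal signs on all rotations imply that $p'$ supports $x$ and, by symmetry, that $p$ supports $x'$. Theorem 1(b) supplies the catcher's best-response conditions. ∎

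To count rotations, we forget the actual resource amounts. Fix some evaders as rows and some sites as columns. A $0/1$ matrix *fits* a potential on these vertices if it is $1$ on superior pairs and $0$ on inferior pairs. Its *margins* are its row and column sums. The next lemma is where affine costs limit the count.

**Lemma 6.** *Let $q\le q'\le q''$ be potentials, and let $M$ and $M'$ have the same margins. Suppose $M$ fits $q$ and $q''$, and $M'$ fits $q'$. Then $M$ fits $q'$. If $q<q'<q''$ in every coordinate, then $M'$ also fits $q$ and $q''$.*

*Proof.* Only pairs on which the matrices differ need checking. Each such pair lies on a cycle $\psi_0,i_1,\psi_1,\dots,i_t,\psi_t=\psi_0$ on which $M-M'$ is $1$ at $(i_j,\psi_j)$ and $-1$ at $(i_j,\psi_{j-1})$. Any potential $p$ fitted by $M$ satisfies
$$f_{i_j,\psi_j}(p_{\psi_j})\le p_{i_j}\le f_{i_j,\psi_{j-1}}(p_{\psi_{j-1}})\qquad(1\le j\le t).$$
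Composing these inequalities gives $H(p_{\psi_0})\ge0$ for an affine function $H$ that depends only on the cycle. Equality holds exactly when the whole cycle is active. For a potential fitted by $M'$, all these inequalities are reversed.

So $H$ is nonnegative at $q_{\psi_0}$ and $q''_{\psi_0}$, and nonpositive at the intermediate point $q'_{\psi_0}$. It therefore vanishes at $q'_{\psi_0}$, and the cycle is active at $q'$. If this point is strictly intermediate, then $H$ vanishes identically, and the cycle is also active at $q$ and $q''$. ∎

We next use a halving argument of the kind applied to parametric shortest paths by Gusfield [1980] and to the Birkhoff polytope by Hrubeš and Yehudayoff [2021]. A *chain* is a set of potentials that is totally ordered coordinatewise.

**Lemma 7.** *Fix margins on at most $s$ rows and at most $s$ columns, with row sums at most $k+1$. Suppose each member of a finite chain is fitted by a matrix with these margins. Then $(2k)^{O(s)}$ matrices with these margins suffice to fit all members.*

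*Proof.* Let $g(s)$ be the worst-case number of matrices needed. We may take $s$ to be a power of two, and $g(1)=1$. Halve the rows and the columns, forming four quadrants. The margins of the quadrants are determined by splitting each row sum and each column sum in two. The column sums total at most $(k+1)s$, so by the AM–GM inequality there are at most $(k+2)^{2s}$ splittings.

Fix a splitting, and consider the subchain of potentials fitted by some matrix with that splitting. In each quadrant, $g(s/2)$ matrices suffice. By Lemma 6, each of them fits an interval of the subchain. So each quadrant divides the subchain into at most $g(s/2)$ intervals. The common refinement has at most $4g(s/2)$ intervals, and a single full matrix fits each of them. Hence
$$g(s)\le4(k+2)^{2s}g(s/2),$$
which gives $g(s)\le s^2(k+2)^{4s}$. ∎

**Lemma 8.** *At most $(2k)^{O(s)}$ rotations have a given vertex set $Z$ of size $2s$.*

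*Proof.* By Lemma 5, their potentials form a chain that is strictly increasing in every coordinate of $Z$. It suffices to bound its finite subchains.

In a state, superior pairs are filled to their limits, so each evader has at most $k$ of them. The cycle of a rotation splits into two perfect matchings of $Z$. Adding the superior pairs inside $Z$ to either matching gives a matrix that fits the rotation's potential. These two matrices have the same margins, with row sums at most $k+1$. There are at most $(k+1)^s\binom{(k+2)s}{s}=(2k)^{O(s)}$ possible margins.

Fix the margins and apply Lemma 7. Suppose one of the resulting matrices fits three of the potentials, $q<q'<q''$. By Lemma 6, both matrices built from $q'$ also fit $q$. They disagree on every pair of the cycle of $q'$, so this cycle is active at $q$ as well. Its composite map then has two fixed points, although it is affine with slope different from $1$. This is impossible, so each matrix accounts for at most two rotations. ∎

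Say that a potential $p$ has *passed* a rotation $(Z,w|_Z)$ if $p>w$ on $Z$. Following Palmer and Pálvölgyi [2021], we reveal the vertices in random order. The additional difficulty here is that naming a rotation on $2s$ vertices may take a number of bits proportional to $s$, or more. We offset this by naming it only when the current vertex is the first of its vertices to be revealed.

**Lemma 9.** *As $p$ ranges over the equilibrium potentials, the set of passed rotations takes at most $(2k\lambda)^{O(\nu)}$ values. The same holds if passing is defined by $p\ge w$.*

*Proof.* For each vertex $v$, list the rotations containing $v$ in increasing order of $w_v$, breaking ties in a fixed way. The lists are finite by Lemma 8. Under either definition, Lemma 5 shows that the passed rotations form an initial segment of each list. Let $\sigma_v$ be the last passed rotation in the list of $v$, if there is one.

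Give weight $\omega_v=1$ to the vertices of the smaller side (evaders or sites), and weight $1/\lambda$ to the others. The total weight is $2\nu$. Order the vertices by independent exponential clocks with rates $\omega_v$. Then $v$ comes first in a fixed set $U\ni v$ with probability $\omega_v/\omega(U)$. Call $v$ a *leader* if $\sigma_v$ exists and $v$ comes first among its vertices.

*The code.* We describe the passed set to a decoder who knows the game and the order. We first identify the leaders. Cut the order into at most $2\nu$ runs of at most $\lceil\lambda\rceil$ vertices, and list the leaders' positions within each run. This takes $O(\log 2\lambda)$ bits per run and per leader.

The decoder now recovers the $\sigma_v$ in order. On reaching $v$, it knows the status of every rotation that contains an earlier vertex. Let $\tau$ be the last passed rotation of this kind in the list of $v$. If $v$ is not a leader, then either $\sigma_v=\tau$ or neither exists, and no more bits are needed.

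Suppose $v$ is a leader and $\sigma_v$ has $2s$ vertices. Let $U$ be the union of the vertex sets in the list of $v$ after $\tau$, up to and including $\sigma_v$. (Start from the beginning if $\tau$ does not exist.) By the choice of $\tau$, the vertex $v$ comes first in $U$. We write down $|U|$, from which the decoder recovers $U$ by reading the list forward. We then write down $s$, the vertex set of $\sigma_v$ as a subset of $U$, and the index of $\sigma_v$ among the rotations on that set. By Lemma 8, this takes
$$O(\log|U|)+\log\binom{|U|}{2s}+O(s\log2k)=O\!\left(s\log\frac{k|U|}{s}\right)\tag{4}$$
bits, using self-delimiting codes for the integers.

*Its expected length.* Fix $p$ and $v$, and hence $\sigma_v$ and $s$. We always have $\omega(U)\ge s$ and $|U|\le\lambda\,\omega(U)$. The possible sets $U$ are obtained by reading backward from $\sigma_v$. They are therefore nested, and this family of sets does not depend on the order.

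If $v$ is a leader and $\omega(U)\ge2^js$, then $v$ comes first in the smallest set of the family with weight at least $2^js$. Thus
$$\Pr[\,v\text{ is a leader and }\omega(U)\ge2^js\,]\le\frac{\omega_v}{2^js}.$$
Taking $j=0$ shows that the expected number of leaders is at most $2\nu$. When $\omega(U)<2^{j+1}s$, the cost (4) is $O(s(j+\log2k\lambda))$. The expected cost at $v$ is therefore at most
$$\sum_{j\ge0}\frac{\omega_v}{2^js}\cdot O\big(s(j+\log2k\lambda)\big)=O(\omega_v\log2k\lambda).$$

So every passed set has expected code length at most $B=O(\nu\log2k\lambda)$. For some order, the average length over the distinct passed sets is at most $B$. At least half of these sets then have codes of length at most $2B$. Distinct sets have distinct codes, so there are at most $2^{2B+2}$ sets. ∎

We can now match the lower bound.

**Theorem 6.** *The NE of a CE game of width at most $k$ can be partitioned into $(2k\lambda)^{O(\nu)}$ classes, within each of which they are interchangeable. For fixed $k$ and all $n,m\ge3$, the maximum number of pairwise incompatible NE in a Bayesian security game with at most $n$ types, at most $m$ targets and at most $k$ attacks per type is*
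$$\binom{n+m}{n}^{\Theta(1)}.$$

*Proof.* Classify the equilibria by their signs on all rotations. The two passed sets of Lemma 9 determine these signs, so there are $(2k\lambda)^{O(\nu)}$ classes. By Lemma 5, equilibria in the same class are compatible. The second statement follows from this bound, Theorem 5, and
$$(2\lambda)^{\nu/2}\le(1+\lambda)^\nu\le\binom{n+m}{n}\le\big(e(1+\lambda)\big)^\nu\le(2\lambda)^{3\nu}.\qquad∎$$

By Lemma 4, it also follows that every $n\times n$ market with strictly decreasing affine utilities has at most $2^{O(n)}$ strictly competitive matchings.

## 6 Future Research

Theorem 6 determines the exponent only up to a constant factor. It would be interesting to know whether uniform games allow a larger exponential growth rate than stable marriage does. We also do not know whether the dependence on $k$ is needed for Bayesian security games in which each type attacks many targets. On the computational side, Theorem 4 uses inverse-polynomial error. Whether selection remains NP-hard at constant error, with payoffs in $[0,1]$, is a natural next question.

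## References

- R. Bubley and M. Dyer. Graph orientations with no sink and an approximation for a hard case of #SAT. *SODA*, 1997.
- ChatGPT-6 Astra. Interchangeability in Bayesian security games: Exact balance and generic uniqueness. 2026. As cited by Conitzer [2026].
- V. Conitzer. Open problem: Computing Bayes-Nash equilibrium in simple security games. arXiv:2610.08796, 2026.
- V. Conitzer and T. Sandholm. New complexity results about Nash equilibria. *Games and Economic Behavior*, 2008.
- G. Demange and D. Gale. The strategy structure of two-sided matching markets. *Econometrica*, 1985.
- S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 2015.
- A. Galichon and A. Jacquet. The matching problem with linear transfers is equivalent to a hide-and-seek game. Preprint, 2024.
- I. Gilboa and E. Zemel. Nash and correlated equilibria: Some complexity considerations. *Games and Economic Behavior*, 1989.
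- D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, UC Berkeley, 1980.
- P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. *CCC*, 2021.
- R. W. Irving and P. Leather. The complexity of counting stable marriages. *SIAM Journal on Computing*, 1986.
- D. S. Johnson and K. A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. *Mathematics of Operations Research*, 1983.
- A. R. Karlin, S. Oveis Gharan and R. Weber. A simply exponential upper bound on the maximum number of stable matchings. *STOC*, 2018.
- K. Kawarabayashi, H. Wada and M. Yoneda. A sub-$3^n$ upper bound on the number of stable matchings. arXiv:2611.06604, 2026.
- C. Kiekintveld, M. Jain, J. Tsai, J. Pita, F. Ordóñez and M. Tambe. Computing optimal randomized resource allocations for massive security games. *AAMAS*, 2009.
- D. Korzhyk, V. Conitzer and R. Parr. Security games with multiple attacker resources. *IJCAI*, 2011a.
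- D. Korzhyk, Z. Yin, C. Kiekintveld, V. Conitzer and M. Tambe. Stackelberg vs. Nash in security games: An extended investigation of interchangeability, equivalence, and uniqueness. *JAIR*, 2011b.
- Y. Li, V. Conitzer and D. Korzhyk. Catcher-evader games. *IJCAI*, 2016. arXiv:1602.01896.
- P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *STOC*, 2017.
- C. Palmer and D. Pálvölgyi. At most $3.55^n$ stable matchings. *FOCS*, 2021. arXiv:2011.00915.
- P. Paruchuri, J. P. Pearce, J. Marecki, M. Tambe, F. Ordóñez and S. Kraus. Playing games for security: An efficient exact algorithm for solving Bayesian Stackelberg games. *AAMAS*, 2008.
- H. Xu. The mysteries of security games: Equilibrium computation becomes combinatorial algorithm design. *EC*, 2016. arXiv:1603.02377.
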